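\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{crit}{Criterion}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{One Spike per Synapse: Designing Random Spike Patterns in Networks of Self-Connected Nonlinear Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many precisely timed spikes can be built into a network by choosing its coupling strengths? We determine this capacity for a class of pulse-coupled neurons whose potential diverges at a spike, including quadratic and exponential integrate-and-fire neurons. The patterns are independent Poisson trains with a dead time, repeated with a long period $T$, and the network size is at most polynomial in $T$. Every neuron has a self-connection with a delay shorter than the dead time. All other links and delays are arbitrary. First, we prove that the capacity is one spike per synapse. If a neuron has to fire $K$ times and has $d$ inputs, its constraints almost surely have no solution for $K>d$, and with overwhelming probability they have one for $K\le d-T^{0.91}$. Second, under an inhibitory bias that is fixed before the pattern is drawn, the criterion becomes exact: with overwhelming probability the pattern is realizable if and only if $K\le d$ for every neuron. These two results concern invariance only. Third, for quadratic neurons at rheobase with three designed self-contacts each, the same capacity is attained asymptotically by locally exponentially stable patterns, provided that some neuron has a directed path to all others.
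\end{abstract}

\section{How much dynamics fits into a given network?}

Neural circuits can produce long sequences of spikes whose times are reproducible. If such a sequence is stored in the synapses, their number must limit its length. One would like to know where this limit lies, and whether it depends on the neuron model, the delays and the wiring.

Memmesheimer and Timme \cite{MT06,MT06b} turned this question into a design problem. Given the neurons, the delays and a periodic spike pattern, they characterized all coupling strengths that make the pattern invariant. Each spike that a neuron sends imposes an equation on its input couplings. Each spike that it receives imposes an inequality, which prevents premature firing. They proved solvability, under weak conditions, when every neuron fires once per period, and gave patterns that no network can produce. For longer patterns they offered a rule of thumb: the equations use up degrees of freedom, while the inequalities often do not.

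Taken literally, this rule says that a neuron with $d$ inputs can place $d$ spikes. There are two obstacles to making it a theorem. For long patterns the inequalities outnumber the unknowns by a factor of order $d$. Moreover, for nonlinear neurons the equations are compositions of about $d$ nonlinear maps, and counting unknowns says nothing about the existence of real solutions.

The corresponding question for the perceptron has a classical sharp answer \cite{Cover,Gardner}. For spike times, the closest work is that of Memmesheimer, Rubin, \"Olveczky and Sompolinsky \cite{MROS}. By simulations and an approximate theory they found a capacity of $0.1$--$0.3$ spikes per synapse for leaky integrate-and-fire neurons, whose constraints are linear. Aguettaz and Loeliger \cite{AL} showed numerically that a related linear model stably memorizes random patterns, with a duration that appears to grow linearly in $d$. Rigorous capacity bounds exist in discrete time \cite{ML}, where spike times impose no equations. Networks of quadratic neurons have been trained numerically \cite{KC,KM}. Klos and Memmesheimer \cite{KM} also proved that their spike times depend continuously on the parameters, because the potential has infinite slope at a spike. We rely on the same feature of the model. We are not aware of a published capacity theorem for such neurons.

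Here we prove that the rule of thumb gives the true capacity for a broad class of neurons that generate spikes by a divergence of the potential. We consider long random patterns with a dead time, and we need one structural assumption: each neuron has a self-connection with a short delay. The capacity is then one spike per synapse, whatever the neuron type within the class, the other links and their delays. No hidden neurons are used.

The mechanism is simple. The many weak inputs provide a mean inhibition that gives the neuron a strongly unstable equilibrium. Once in every inter-spike interval, the self-connection lifts the potential to this equilibrium. Tiny changes of the input then suffice to select any firing time, and the whole system of constraints becomes a small perturbation of $K$ linear equations, where $K$ is the number of spikes. (For the dynamics of a single theta neuron with delayed self-feedback, see \cite{LK}.)

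Section 2 defines the networks and patterns. Section 3 proves the upper bound of one spike per synapse and attains it asymptotically by choosing only coupling strengths. Section 4 shows that a fixed inhibitory bias makes the criterion exact, and deduces the minimal number of links. These sections concern invariance. In section 5 we attain the capacity with stable patterns, for quadratic neurons at rheobase that have three self-contacts. Section 6 lists the steps of the main construction and section 7 concludes.

\section{Model networks and random patterns}

\subsection{Spike-generating neurons}

We consider $N$ neurons with potentials obeying
\begin{equation}\label{eq:model}
\frac{dV_l}{dt}=F_l(V_l)-b+\sum_{j\in\Pre(l)}\sum_i\eps_{lj}\,\delta(t-t_{j,i}-\tau_{lj}).
\end{equation}
Here $t_{j,i}$ are the spike times of neuron $j$. The presynaptic sets $\Pre(l)$ and the delays $\tau_{lj}\ge0$ are given, and $d_l=|\Pre(l)|$ is the number of synapses onto $l$. The couplings $\eps_{lj}\in\R$ are to be designed. The bias $b$ is zero unless stated otherwise.

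\begin{defn}\label{def:neuron}
A neuron is \emph{spike-generating} if its function $F\in C^2(\R)$ is positive and convex and satisfies, for some constant $C_F$,
\begin{equation}\label{eq:F}
\int_0^\infty\frac{dV}{F(V)}<\infty,\qquad |F'|+|F''|\le C_F(1+F)^{C_F}.
\end{equation}
It fires when $V$ reaches $+\infty$ and is then reset to $V_r\in\R$. If $\int_{-\infty}^0dV/F<\infty$, we also allow $V_r=-\infty$.
\end{defn}

Examples are the quadratic integrate-and-fire or theta neuron \cite{EK}, $F=V^2+I$ with $I>0$, and the exponential integrate-and-fire neuron \cite{FHVB}, $F=e^V-V+I$ with $I>-1$. A network may mix any fixed finite list of types $(F,V_r)$. Equation \eqref{eq:model} is the model of \cite{MT06} with the threshold moved to infinity. High finite thresholds are treated in Remark \ref{rem:finite}.

\subsection{Random patterns}

Fix a dead time $a>0$ and constants $0<\lambda_-\le\lambda_+$. Independently for each neuron $l$, draw a Poisson process of rate $\lambda_l\in[\lambda_-,\lambda_+]$ on the circle $\R/T\mathbb Z$. Keep those points that have no other Poisson point in the preceding time $a$. The result is a $T$-periodic spike train with rate $\nu_l=\lambda_le^{-a\lambda_l}$ and inter-spike intervals of length at least $a$. We write $K_l$ for its number of spikes per period. The connectivity and the delays do not depend on the pattern.

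\begin{crit}\label{crit:self}
Every neuron has a self-connection, and $\tau_0\le\tau_{ll}\le a-\tau_0$ for a fixed $\tau_0>0$.
\end{crit}

The self-connection is counted in $d_l$. It delivers exactly one pulse in each inter-spike interval. Almost surely no two events at the same neuron coincide.

\begin{defn}
A pattern is \emph{realizable} if some choice of the couplings makes it an invariant solution of \eqref{eq:model}.
\end{defn}

As observed in \cite{MT06}, this problem separates over the neurons. It is necessary and sufficient that each neuron, when reset at one of its prescribed spike times and given the prescribed inputs, fires next at its next prescribed time.

We let $T\to\infty$ and assume $N\le T^{C_0}$ for a fixed $C_0$. The letter $C$ denotes constants, $\Lambda$ denotes deterministic quantities of size $T^{o(1)}$, and $\vartheta$ denotes deterministic quantities that decay faster than every power of $T$. All three may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\vartheta$. We write $X\prec Y$, or $Y\succ X$, if for each $\eta>0$ we have $X\le T^\eta Y$ w.o.p. All estimates are uniform in neurons, intervals, connectivities and delays, so polynomially many of them can be imposed together. For vectors, $|\cdot|$ is the Euclidean norm.

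\section{Network design at one spike per synapse}

\subsection{The number of synapses imposes a bound}

We first make the counting argument of \cite{MT06} precise. Some care is needed, because the time of the first spike is a free parameter in addition to the couplings.

\begin{thm}\label{thm:upper}
Assume Criterion \ref{crit:self}, and let $b$ be any fixed bias. Almost surely, a pattern with $K_l>d_l$ for some $l$ is not realizable.
\end{thm}

\begin{proof}
Condition on all spike numbers and put $K=K_l$, $d=d_l$. Let $t_1<\dots<t_K$ be the spike times of $l$ in one period. Let $\theta\in(t_1,t_1+T)^J$ list its reception times from other neurons. These $J+K$ times have a joint density, so it suffices to show that the realizable non-degenerate configurations form a null set.

Near a realization the order of events is constant, and
\[
t_{k+1}=g_k(t_k,\theta^{(k)},\eps).
\]
Here $\theta^{(k)}$ lists the receptions in the $k$th interval and $\eps\in\R^d$ lists the couplings. The function $g_k$ is $C^1$, since it is composed of flows, jumps and the final passage time $\int_V^\infty dV'/(F(V')-b)$. Thus $t_2,\dots,t_{K+1}$ are $C^1$ functions of $(\theta,\eps,t_1)$. Periodicity requires $\Phi:=t_{K+1}-t_1-T=0$.

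Suppose that $\nabla\Phi=0$, and put $\alpha_k=\partial g_k/\partial t_k$. The derivative in $t_1$ gives $\prod_k\alpha_k=1$, so no $\alpha_k$ vanishes. The derivatives in $\theta$ then give $\partial g_k/\partial\theta^{(k)}=0$ for all $k$. Shifting $t_k$ and $\theta^{(k)}$ together shifts $g_k$ by the same amount, and hence $\alpha_k=1$. But then
\[
\partial\Phi/\partial\eps_{ll}=\sum_k\partial g_k/\partial\eps_{ll}<0,
\]
because a scalar flow has positive derivative in its initial value and the final passage time has negative derivative in $V$. This is a contradiction.

So $\{\Phi=0\}$ is a $C^1$ manifold of dimension $J+d$. Its image under the $C^1$ map to $(\theta,t_1,\dots,t_K)$ is null if $K>d$.
\end{proof}

The same proof applies to any $C^1$ function $F$ with a finite threshold at which $F-b>0$. The bound therefore also holds for the leaky integrate-and-fire and Mirollo--Strogatz neurons of \cite{MT06}. Our main result is that spike-generating neurons attain it.

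\begin{thm}\label{thm:main}
Consider spike-generating neurons without bias that satisfy Criterion \ref{crit:self}. Let $N\le T^{C_0}$ and $9/10<\beta<1$. With overwhelming probability, the random pattern is realizable whenever
\begin{equation}\label{eq:margin}
K_l\le d_l-T^\beta\qquad\text{for all }l.
\end{equation}
The self-couplings can be fixed independently of the pattern and have size at most $T^{o(1)}$. The other couplings onto each neuron have Euclidean norm at most $T^{-2/5}$.
\end{thm}

We will see that $|K_l-\nu_lT|\prec\sqrt T$. The transition is therefore sharp.

\begin{cor}
In the setting of Theorem \ref{thm:main}, fix $\eta>0$ and let $T_*=\min_l d_l/\nu_l$. The pattern is w.o.p.\ realizable if $T\le(1-\eta)T_*$, and w.o.p.\ not realizable if $T\ge(1+\eta)T_*$.
\end{cor}

The remainder of this section proves Theorem \ref{thm:main}.

\subsection{One equation replaces all conditions in an interval}

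Under a large constant inhibition $m$, the neuron has an unstable equilibrium $V_+$, the largest root of $F(V)=m$. Its expansion rate is $\kappa=F'(V_+)$. If $V_r=-\infty$, we also use the smallest root $V_-$ and $\kappa_-=-F'(V_-)$.

\begin{lem}\label{lem:m}
One can choose $m=m(T)\to\infty$ with $m=T^{o(1)}$ such that $\kappa/\ln T\to\infty$ for every neuron type, and $\kappa_-/\ln T\to\infty$ for every type with $V_r=-\infty$.
\end{lem}

\begin{proof}
Let $u$ be the largest root of $F=\sqrt m$. By convexity,
\[
\tfrac12\ln m=\int_u^{V_+}\frac{F'}{F}\,dV\le\kappa\int_u^\infty\frac{dV}{F}.
\]
The last integral tends to zero, so $\kappa/\ln m\to\infty$. The same argument applies to $\kappa_-$. Now take $m=T^{e(T)}$ with $e(T)\to0$ sufficiently slowly.
\end{proof}

We fix this $m$. For quadratic neurons $m=\ln^3T$ will do. Put $\Lambda_0=C_F(2+m)^{C_F}$. By \eqref{eq:F}, $F$ cannot rise from $m$ above $m+1$ within a distance $1/\Lambda_0$. Hence
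\begin{equation}\label{eq:reg}
|F'(v+x)|+|F''(v+x)|\le\Lambda_0\qquad\text{if }F(v)\le m\text{ and }|x|\le1/\Lambda_0 .
\end{equation}
In particular $\kappa,\kappa_-\le\Lambda$.

Consider one prescribed interval, shifted to $[0,D]$ with $D\ge a$. Write $\tau=\tau_{ll}$ and $h=\tau_0/2$. Write the integrated input, apart from the self-pulse, as $-mt+Y(t)$. The function $Y$ is piecewise linear with finitely many jumps, and $Y(0)=0$. We denote its supremum norm by $\|Y\|$.

\begin{lem}\label{lem:match}
Fix $\eta>0$ and let $T$ be large. There are a number $G_0$ with $|G_0|\le\Lambda$ and a function $p$, both independent of $D$ and $Y$, with the following properties. The function $p$ is supported in $[0,\tau+h]$, has total variation at most $\Lambda$, and satisfies
\begin{equation}\label{eq:p}
p(t)=e^{-\kappa(t-\tau)}-e^{-\kappa h}\qquad(\tau\le t\le\tau+h).
\end{equation}
If $\|Y\|\le T^{-\eta}$, a neuron reset at $0$ fires next at $D$ provided that
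\begin{equation}\label{eq:match}
\eps_{ll}=G_0-\int p\,dY+E_D(Y).
\end{equation}
Uniformly in $D$ and in $\|Y\|,\|\tilde Y\|\le T^{-\eta}$, the remainder obeys
\begin{equation}\label{eq:rem}
|E_D(0)|\le\vartheta,\qquad
|E_D(Y)-E_D(\tilde Y)|\le\big(\vartheta+\Lambda\|Y\|+\Lambda\|\tilde Y\|\big)\,\|Y-\tilde Y\| .
\end{equation}
\end{lem}

\begin{proof}
Away from $t=\tau$, the function $Z=V-Y$ is continuous and solves
\begin{equation}\label{eq:Z}
dZ/dt=F(Z+Y)-m .
\end{equation}
We construct a solution $Z^{\rightarrow}$ that starts at the reset and is finite on $(0,\tau]$, and a solution $Z^{\leftarrow}$ that diverges at $D$ and is finite on $[\tau,D)$. If $\eps_{ll}=Z^{\leftarrow}(\tau)-Z^{\rightarrow}(\tau)$, the self-pulse joins them. The neuron then fires at $D$ and not earlier, so all silence conditions hold automatically.

\emph{Backward solution.} Fix $V_*$ such that $F$ increases on $[V_*,\infty)$, and put $\hat F(v)=F(\max(v,V_*))$. In the reversed time $s=D-t$, solve
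\[
dZ/ds=m-\hat F(Z+Y),\qquad Z|_{s=0}=\Theta-Y(D^-),
\]
with a finite $\Theta>V_+$. Since $\hat F$ is nondecreasing, a difference $Z-\tilde Z$ cannot increase while it exceeds $\|Y-\tilde Y\|$. By symmetry,
\begin{equation}\label{eq:comp}
|Z-\tilde Z|\le\|Y-\tilde Y\|\qquad\text{for all }s .
\end{equation}

The solution $Z^0$ for $Y=0$ decreases towards $V_+$. For any $v>V_+$ with $F(v)\ge2m$, it is below $v$ after time $2\int_v^\infty dV/F$, whatever $\Theta$ is. By convexity, $v=V_++m/\kappa$ is such a level, and $dZ^0/ds\le-\kappa(Z^0-V_+)$. Lemma \ref{lem:m} therefore gives
\[
0\le Z^0-V_+\le(m/\kappa)\,e^{-\kappa(h-o(1))}\le\vartheta\qquad(s\ge h).
\]
By \eqref{eq:comp}, $Z+Y\ge V_+-2\|Y\|>V_*$, so $Z$ solves \eqref{eq:Z}. As $\Theta\to\infty$, these solutions increase to a solution $Z^{\leftarrow}$ that is finite for $s>0$, diverges as $s\to0$, and satisfies the same estimates.

Put $z=Z^{\leftarrow}-V_+$ and $\varphi(x)=F(V_++x)-m-\kappa x$. Since $\tau+h\le D-h$, we have $|z|\le\vartheta+\|Y\|$ on $[\tau,\tau+h]$. Variation of constants gives
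\[
z(\tau)=e^{-\kappa h}z(\tau+h)-\int_\tau^{\tau+h}e^{-\kappa(t-\tau)}\big(\kappa Y+\varphi(z+Y)\big)\,dt .
\]
In the relevant range, \eqref{eq:reg} gives $|\varphi(x)-\varphi(\tilde x)|\le\Lambda_0(|x|+|\tilde x|)|x-\tilde x|$. Together with \eqref{eq:comp}, this shows that $Z^{\leftarrow}(\tau)$ equals
\[
V_+-\int_\tau^{\tau+h}\kappa e^{-\kappa(t-\tau)}Y\,dt
\]
plus a remainder that obeys \eqref{eq:rem}.

\emph{Forward solution.} If $V_r=-\infty$, apply the preceding argument to $-Z$, $-Y$ and $F(-\,\cdot)$, with $s=t$. Up to a remainder obeying \eqref{eq:rem}, it gives $Z^{\rightarrow}(\tau)=V_--\int_{\tau-h}^\tau\kappa_-e^{-\kappa_-(\tau-t)}Y\,dt$.

If $V_r$ is finite, let $Z^0$ now be the forward solution for $Y=0$. It decreases from $V_r$ at speed at most $m$, with $F(Z^0)<m$. Put $z=Z^{\rightarrow}-Z^0$. As long as $|z+Y|$ and $|\tilde z+\tilde Y|$ are at most $1/\Lambda_0$, the derivative of $z-\tilde z$ equals $z-\tilde z+Y-\tilde Y$ times a coefficient between $-\Lambda_0$ and the constant $F'(V_r+1)$. Hence $|z-\tilde z|\le\Lambda\|Y-\tilde Y\|$. Taking $\tilde Y=0$ shows that this range is never left on $[0,\tau]$. With $\alpha=F'(Z^0)$ and $\varphi_t$ the Taylor remainder of $F$ at $Z^0(t)$, we obtain
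\[
z(\tau)=\int_0^\tau e^{\int_t^\tau\alpha}\big(\alpha Y+\varphi_t(z+Y)\big)\,dt .
\]
The exponential is at most $C$, and the part containing $\varphi_t$ obeys \eqref{eq:rem}.

\emph{Matching.} In both cases
\[
Z^{\leftarrow}(\tau)-Z^{\rightarrow}(\tau)=G_0-\int_0^{\tau+h}gY\,dt+E_D(Y),
\]
where $|g|\le\Lambda$ and $g=\kappa e^{-\kappa(t-\tau)}$ for $t>\tau$. The constant $G_0$ is $V_+-V_-$ or $V_+-Z^0(\tau)$, and is at most $Cm$ in modulus. Setting $p(t)=\int_t^{\tau+h}g$ for $0\le t\le\tau+h$ gives $\int gY\,dt=\int p\,dY$.
\end{proof}

\subsection{Random inputs provide independent directions}\label{sec:random}

Fix a neuron $l$. Shift the Poisson process of each other presynaptic neuron $j$ by $\tau_{lj}$, which does not change its law. For a bounded function $f$ on the circle, put
\[
\xi_j(f)=\sum_{\theta\text{ received from }j}f(\theta)-\nu_j\int f .
\]
These variables are centered and independent over $j$. The pair density of a train is $0$ at distances below $a$ and $\nu_j^2$ at larger distances. Since $a\nu_j\le1/e$,
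\begin{equation}\label{eq:var}
\Var\xi_j(f)=\nu_j\int f^2-\nu_j^2\iint_{|t-s|<a}f(t)f(s)\,dt\,ds\ge\nu_j\Big(1-\frac2e\Big)\int f^2 .
\end{equation}
Divide the circle into an even number of equal arcs $B$ with length in $[a,2a]$. An arc contributes at most $C\sup_B|f|$ to $|\xi_j(f)|$. The contributions of the even arcs are independent, and so are those of the odd arcs. By Hoeffding's inequality, the subgaussian norm satisfies
\begin{equation}\label{eq:subg}
\|\xi_j(f)\|_{\psi_2}^2\le C\sum_B\sup_Bf^2 .
\end{equation}

We use the Hanson--Wright inequality \cite{RV13} in the following form. If $X$ has independent centered coordinates with subgaussian norms at most $\psi$, and $P$ is a fixed orthogonal projection of rank $r$, then
\begin{equation}\label{eq:HW}
\mathbb P\Big(\big||PX|^2-\mathbb E|PX|^2\big|>x\Big)\le2\exp\Big(-\frac1C\min\Big\{\frac{x^2}{\psi^4r},\frac{x}{\psi^2}\Big\}\Big).
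\end{equation}

Let $t_1,\dots,t_K$ be the spike times of $l$, indexed cyclically. Applying \eqref{eq:subg} to this train with $f=1$ gives $|K-\nu_lT|\prec\sqrt T$. Moreover, w.o.p.\ every arc of length $\ln^2T$ contains a whole inter-spike interval of length at least $2a$. Indeed, a stretch of length $6a$ produces one if it contains exactly two Poisson points, one in its second sixth and one in its fifth. This has probability at least $1/C$, independently for disjoint stretches.

From now on we condition on a train of $l$ with these properties. All its intervals have length at most $\ln^2T$. Cutting at the intervals of length at least $2a$ divides its spikes into \emph{clusters} of at most $C\ln^2T$ spikes.

Select the first $n$ presynaptic neurons other than $l$, where $K-1\le n\le2K$. Let $\nu\in\R^n$ be the vector of their rates, and write $\xi(f)=(\xi_j(f))_j$. Let $p$ be supported in $[0,a)$, with total variation at most $\Lambda$ and $\int p^2\ge1/\Lambda$. By \eqref{eq:p}, the function of Lemma \ref{lem:match} qualifies. Define a $K\times n$ matrix and $K$ seminorms on $\R^n$ by
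\[
A_{kj}=\xi_j\big(p(\cdot-t_k)\big),\qquad
y_k(w)=\sup_{t_k\le t<t_{k+1}}\big|w\cdot\xi(1_{(t_k,t]})\big| .
\]
Row $k$ of $A$ depends only on Poisson points in $[t_k-a,t_k+a)$. Thus the groups of rows belonging to different clusters are independent.

\begin{lem}\label{lem:random}
The following estimates hold. In (i), (iii) and (iv) they hold simultaneously for all vectors concerned.
\begin{itemize}
\item[(i)] $|y(w)|\prec\sqrt T\,|w|$, where $y=(y_k)_k$. Also $\|A\|\prec\sqrt T$.
\item[(ii)] If $w$ is independent of the receptions in the $k$th interval, then $y_k(w)\prec|w|$.
\item[(iii)] Let $0<\beta<1$, $r=\lfloor T^\beta\rfloor-1$ and $n=K+r$. Then $\dist(A^\tp c,\R\nu)\succ rT^{-1/2}|c|$ for $c\in\R^K$.
\item[(iv)] If $c$ has at most $\sqrt T$ nonzero entries, then $|A^\tp c|\succ\sqrt T\,|c|$. This remains true after deleting any one column of $A$.
\end{itemize}
\end{lem}

\begin{proof}
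Put a grid of mesh $1/T$ on each interval. The number of receptions in a grid cell is a sum of independent Bernoulli variables with total mean at most $C$, so it is $\prec1$. Restricting the supremum in $y_k(w)$ to the grid therefore causes an error $\prec|w|$. By \eqref{eq:subg}, each $\xi_j(1_{(t_k,t]})$ has subgaussian norm at most $C\ln T$. A union bound over the grid proves (ii).

For (i), choose a grid point $u_k$ in each interval and a unit vector $c$. For $f=\sum_kc_k1_{(t_k,u_k]}$, the subgaussian norms are again at most $C\ln T$. By \eqref{eq:HW}, $|\xi(f)|^2\le T^{1+\eta}$ except with probability $2\exp(-T^{1+\eta}/\Lambda)$. This allows a union bound over the at most $T^{2K}$ choices of $(u_k)$ and over a $1/2$-net of at most $5^K$ vectors $c$. So every matrix with rows $\xi(1_{(t_k,u_k]})$ has norm $\prec\sqrt T$, which gives the bound on $y$. Integration by parts gives $|(Aw)_k|\le\Lambda y_k(w)$, and hence the bound on $A$.

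Next let $c$ be a fixed unit vector. We have $A^\tp c=\xi(\sum_kc_kp(\cdot-t_k))$, and the summands have disjoint supports. By \eqref{eq:var} and \eqref{eq:subg}, the coordinates of $A^\tp c$ have variances at least $1/\Lambda$ and subgaussian norms at most $\Lambda$. For a projection $P$ of rank $r'$ that is independent of $A^\tp c$, \eqref{eq:HW} yields
\begin{equation}\label{eq:fixedc}
r'/\Lambda\le|PA^\tp c|^2\le r'\Lambda\qquad\text{except with probability }2e^{-r'/\Lambda}.
\end{equation}
If these bounds hold on a $1/T$-net of the unit sphere of a subspace, they hold on that whole sphere after changing $\Lambda$ by a constant factor. In dimension $q$ such a net needs at most $(3T)^q$ points. For (iv), take $r'\ge n-1$ and a union bound over at most $(3KT)^{\sqrt T}$ net points.

For (iii), let $0<\eta<\beta$ and $q=rT^{-\eta}$. Merge the clusters into at most $3K/q$ batches of at most $q$ rows each. For a batch $S$, choose a projection $P_S$ of rank $r$ that annihilates $\nu$ and all rows outside $S$, as a function of these rows only. It exists because $n=K+r$, and it is independent of the rows in $S$. By \eqref{eq:fixedc} and the net argument, w.o.p.\ $|P_SA^\tp c|^2\ge r|c|^2/\Lambda$ for all $S$ and all $c$ supported in $S$. An arbitrary $c$ has a restriction $c_S$ with $|c_S|^2\ge q|c|^2/(3K)$. Therefore
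\[
\dist(A^\tp c,\R\nu)^2\ge|P_SA^\tp c_S|^2\ge\frac{rq}{3K\Lambda}\,|c|^2 .
\]
Since $\eta$ is arbitrary, (iii) follows.
\end{proof}

\subsection{Solving the design equations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By a union bound it suffices to treat one neuron. Use $n=K+r$ inputs as in Lemma \ref{lem:random}(iii), which \eqref{eq:margin} permits. Call their couplings $w$, set $\eps_{ll}=G_0$, and set all other couplings to zero.

We impose $\nu\cdot w=-m$. The integrated input in the $k$th interval is then $-mt+Y_k(t)$, where $Y_k(t)=w\cdot\xi(1_{(t_k,t_k+t]})$. Thus $\|Y_k\|=y_k(w)$ and $\int p\,dY_k=(Aw)_k$. By Lemma \ref{lem:match}, it suffices to solve
\begin{equation}\label{eq:design}
\nu\cdot w=-m,\qquad Aw=\mathcal E(w),\qquad\text{where }\mathcal E_k(w)=E_{t_{k+1}-t_k}(Y_k),
\end{equation}
with all $y_k(w)$ bounded by a negative power of $T$.

\emph{The linear solution.} Put $\chi=T/r$. Let $\Pi$ project onto $\nu^\perp$, and let $R$ be the pseudoinverse of $A\Pi$. By Lemma \ref{lem:random}(iii), $AR$ is the identity, the range of $R$ lies in $\nu^\perp$, and $\|R\|\prec\chi/\sqrt T$. With part (i) this gives
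\begin{equation}\label{eq:yR}
|y(Rz)|\prec\chi|z|\qquad\text{for all }z\in\R^K .
\end{equation}
Let $\mathcal A=\{w:\nu\cdot w=-m,\ Aw=0\}$. If $\nu\cdot w=-m$, the point of $\mathcal A$ closest to $w$ is $w-RAw$. So the point of $\mathcal A$ closest to the origin is $w^0=u-RAu$, where $u=-m\nu/|\nu|^2$. Since $|u|\prec T^{-1/2}$, we have
\begin{equation}\label{eq:w0}
|w^0|\prec\chi/\sqrt T,\qquad|y(w^0)|\prec\chi .
\end{equation}

\emph{Its input fluctuates little in every interval.} Fix $k$. Drop from the definition of $\mathcal A$ the rows of the clusters containing $t_k$ and $t_{k+1}$. Let $w^{(k)}$ be the point of the enlarged affine space closest to the origin. Then $|w^{(k)}|\le|w^0|$. Because the two affine spaces are nested,
\[
w^0=w^{(k)}-RAw^{(k)} .
\]
The vector $w^{(k)}$ is independent of the dropped rows and of the receptions in the $k$th interval. Hence $y_k(w^{(k)})\prec|w^0|$ by Lemma \ref{lem:random}(ii). The vector $Aw^{(k)}$ has at most $C\ln^2T$ nonzero entries, and by \eqref{eq:subg} each has modulus $\prec|w^0|$. Now \eqref{eq:yR} and \eqref{eq:w0} give
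\begin{equation}\label{eq:ymax}
\max_ky_k(w^0)\prec\chi|w^0|\prec\chi^2/\sqrt T .
\end{equation}

\emph{The nonlinear correction.} For $w=w^0+Rz$, the system \eqref{eq:design} reads
\[
z=\Psi(z):=\mathcal E(w^0+Rz).
\]
By \eqref{eq:rem}, \eqref{eq:w0} and \eqref{eq:ymax},
\[
|\Psi(0)|\le\vartheta+\Lambda\,|y(w^0)|\max_ky_k(w^0)\prec\chi^3/\sqrt T .
\]
Choose $\eta>0$ with $3\eta<5\beta-9/2$ and put $\varrho=T^\eta\chi^3/\sqrt T$. Then $\chi^2\varrho\le T^{-2\eta}$ for large $T$. On the ball $|z|\le\varrho$, \eqref{eq:yR} and \eqref{eq:ymax} give $\max_ky_k(w)\prec\chi\varrho$. This maximum is therefore w.o.p.\ below $T^{-\eta}$, so Lemma \ref{lem:match} applies throughout the ball. By \eqref{eq:rem} and \eqref{eq:yR},
\[
|\Psi(z)-\Psi(\tilde z)|\prec\chi\varrho\,\big|y\big(R(z-\tilde z)\big)\big|\prec\chi^2\varrho\,|z-\tilde z| .
\]
So w.o.p.\ $|\Psi(0)|\le\varrho/2$ and $\Psi$ has Lipschitz constant at most $T^{-\eta}$. It maps the ball into itself and has a fixed point there. The resulting couplings solve \eqref{eq:design}. They satisfy $|w|\prec\chi/\sqrt T\le CT^{1/2-\beta}$, and hence $|w|\le T^{-2/5}$ w.o.p.
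\end{proof}

\begin{rem}\label{rem:finite}
The conclusion of Theorem \ref{thm:main} holds with probability $1-O(1/T)$ if the neurons fire at finite thresholds $\Theta>V_++1$ with $F(\Theta-1)\ge NT^3$.
\end{rem}

To see this, keep $\Theta$ finite in the proof of Lemma \ref{lem:match}. It remains to exclude an early threshold crossing. Put $s_0=2/(NT^3)$. The expected number of receptions from selected inputs that precede a spike of the receiving neuron by less than $s_0$ is $O(NT^2s_0)=O(1/T)$. If there is none, $V$ rises freely to $\Theta$ during the last time $s_0$ of each interval. Earlier on the backward branch we have $Z^0\le\Theta-1$, so $V\le\Theta-1+2\|Y\|<\Theta$. The forward branch stays below $V_+$. With a finite reset, these neurons belong to the model class of \cite{MT06}. For exponential neurons a threshold of $\ln(NT^3)+O(1)$ suffices.

\section{An exact criterion and minimal wiring}

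\subsection{A fixed bias removes the margin}

So far the mean inhibition was supplied by random pulses, and the spare $T^\beta$ synapses served to control their noise. If the inhibition is supplied by a constant current, no spare synapse is needed. The neurons are then excitable rather than oscillatory.

\begin{thm}\label{thm:exact}
Consider spike-generating neurons that satisfy Criterion \ref{crit:self}, with $N\le T^{C_0}$. Let the bias be $b=m(T)$ from Lemma \ref{lem:m}, which does not depend on the pattern. With overwhelming probability, the random pattern is realizable if and only if $K_l\le d_l$ for all $l$.
\end{thm}

\begin{proof}
Necessity is Theorem \ref{thm:upper}. For sufficiency, fix $l$ with $K=K_l\le d_l$ and use $n=K-1$ inputs besides the self-connection. Now $Y_k$ is the whole integrated input from these neurons. Thus $\|Y_k\|\le T|w|$ and
\[
\int p\,dY_k=(Aw)_k+(\nu\cdot w)\int p .
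\]
The last term does not depend on $k$. Since $\eps_{ll}$ is free, it suffices by Lemma \ref{lem:match} to make $Aw-\mathcal E(w)$ a multiple of $\one=(1,\dots,1)$, where $\mathcal E$ is defined as in \eqref{eq:design}. Let $Q$ project onto $\one^\perp$, and consider the map $B=QA:\R^{K-1}\to\one^\perp$. We have to solve $Bw=Q\mathcal E(w)$.

Suppose that $\|B^{-1}\|\le T^\gamma$ for a fixed $\gamma>0$. On the ball $|w|\le T^{-\gamma-4}$, the map $w\mapsto B^{-1}Q\mathcal E(w)$ has Lipschitz constant at most $\Lambda T^{-3/2}$ by \eqref{eq:rem}. Its value at zero has norm at most $\vartheta$. It therefore has a fixed point in this ball. It remains to bound $\|B^{-1}\|$. We use the distance method and the separation of sparse vectors from \cite{RV08}.

The least singular value of $B$ is at least $K^{-1/2}$ times the smallest distance of a column from the span of the others. Fix $j$. Choose a unit vector $c\perp\one$ that is orthogonal to the other $K-2$ columns of $A$ and depends only on them. The $j$th distance is at least $|(A^\tp c)_j|$.

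Let $c'$ retain the $\lfloor\sqrt T\rfloor$ entries of $c$ of largest modulus, and let $A'$ be $A$ without column $j$. Then $A'^\tp c'=-A'^\tp(c-c')$. Parts (i) and (iv) of Lemma \ref{lem:random} give $|c'|\prec|c-c'|$, so $|c-c'|\succ1$. Consequently, w.o.p.\ all retained entries have modulus at least $1/T$.

Condition on such a $c$. Put $U_k=(t_k+\tau,\,t_k+\tau+1/\kappa)$, and let $U_k^+$ be $U_k$ extended by $a$ on both sides. Among the retained indices, select at least $\sqrt T/4$ with disjoint $U_k^+$. Consider the event that the Poisson process of input $j$ has exactly one point in $U_k^+$, and that this point lies in $U_k$. These events are independent and have probability at least $1/\Lambda$. So w.o.p.\ one of them occurs.

Condition further on the first $k$ for which this happens, and on the Poisson points outside $U_k^+$. The point $\theta$ is uniform on $U_k$. It is kept, and it affects the retention of no other point. By \eqref{eq:p},
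\[
(A^\tp c)_j=\text{const}+c_k\,e^{-\kappa(\theta-t_k-\tau)},
\]
which has density at most $eT$. Summing over $j$, we find that $B$ is singular or $\|B^{-1}\|>T^\gamma$ with probability at most $CT^{5/2-\gamma}+\vartheta$. Since $\gamma$ is arbitrary, a union bound over $l$ completes the proof.
\end{proof}

\subsection{How many links does a pattern need?}

For leaky integrate-and-fire neurons, numerical optimization in \cite{MT06} produced networks whose number of links was of the order of the number of spikes. For our neurons we can determine the minimum. Let $M=\sum_lK_l$.

\begin{cor}
Let all $N^2$ links be available, with given delays. Assume Criterion \ref{crit:self} and $N\le T^{C_0}$, and count the $N$ self-connections as present. Fix $9/10<\beta<1$. With overwhelming probability, if $\max_lK_l\le N-T^\beta$, the least number of links that realizes the pattern lies between $M$ and $M+NT^\beta=(1+o(1))M$. With the bias of Theorem \ref{thm:exact}, it equals $M$.
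\end{cor}

Indeed, Theorem \ref{thm:upper} holds simultaneously for the finitely many possible connectivities. The two constructions use at most $K_l+T^\beta$ and $K_l$ inputs to neuron $l$, respectively.

\section{Designing stable patterns at capacity}

The constructions above amplify small differences in the input, and we do not expect the resulting patterns to be stable. Does stability have to cost a fraction of the synapses? We now show that it does not, if the self-connection may be designed as well.

We use quadratic neurons at rheobase: $dV/dt=V^2$ between pulses, with reset $-\infty$. Fix $\tau\in(0,a)$. We replace each self-connection by three parallel contacts with delays $\sigma$, $\tau$ and $\tau+\sigma$, where $\sigma>0$ is small. All other links and delays remain as given, and $d_l$ still counts the self-connection once. Counting parameters as in Theorem \ref{thm:upper}, without using periodicity, shows that $K_l\le d_l+4$ is almost surely necessary even if $\sigma$ is free.

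Let $\mathcal N^{(l)}_{kj}$ be the number of spikes that $l$ receives from $j\in\Pre(l)\setminus\{l\}$ during the time $\tau$ after its own $k$th spike.

\begin{crit}\label{crit:rank}
Every neuron fires, all inter-spike intervals are at least $a$, and each matrix $\mathcal N^{(l)}$ has rank $K_l$. Some neuron has a directed path to every other neuron along links whose columns in these matrices are nonzero.
\end{crit}

We call an invariant pattern \emph{stable} if all sufficiently small perturbations of its spike times decay exponentially, apart from a common time shift.

\begin{thm}\label{thm:stable}
Consider quadratic neurons at rheobase with the three self-contacts described above.
\begin{itemize}
\item[(i)] Fix $N$, $T$ and the spike numbers. For Lebesgue-almost every pattern that satisfies Criterion \ref{crit:rank}, and all sufficiently small $\sigma$ (depending on the pattern), there are couplings that make the pattern invariant and stable.
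\item[(ii)] Let $N\le T^{C_0}$ and $0<\beta<1$, and suppose that some neuron has a directed path to all others. With overwhelming probability, the conclusion of (i) holds for the random pattern whenever $K_l\le d_l-T^\beta$ for all $l$.
\end{itemize}
\end{thm}

Some condition on paths is necessary, since two groups of neurons without outside input could be shifted independently. The idea of the proof is to let each neuron respond to the \emph{numbers} of spikes in a window, and only weakly to their times. This weak dependence is then used for stabilization.

\begin{proof}
For (ii), apply Lemma \ref{lem:random}(iii) with $p=1_{(0,\tau)}$. On the selected columns, $A=\mathcal N^{(l)}-\tau\one\nu^\tp$. So $c^\tp\mathcal N^{(l)}=0$ implies $A^\tp c\in\R\nu$, and hence $c=0$. By \eqref{eq:subg}, the sum of column $j$ differs from $\tau\nu_jK_l$ by an amount $\prec\sqrt T$, so no column vanishes. Thus Criterion \ref{crit:rank} holds. Given the spike numbers, the pattern has a density, so (ii) follows from (i).

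For (i), discard the null set of patterns in which a reception from another neuron coincides with another such reception, with a spike time $t_k$ of the receiver, or with $t_k+\tau$. For small $\sigma$, no such reception then lies in $[t_k,t_k+\sigma]$ or $[t_k+\tau,t_k+\tau+\sigma]$.

\emph{Step 1: the spike time map.} For each neuron introduce a small parameter $v$ and real parameters $x_0$ and $x=(x_j)_j$. Set $\eps_{lj}=\sigma^2(1-v\tau)^2x_j$, and give the three self-contacts the strengths
\[
\frac1\sigma+\frac v{1-v\sigma},\qquad
\frac{1-\sigma}\sigma-\frac v{1-v\tau},\qquad
x_0-\frac{1-\sigma}{\sigma^2}.
\]
The last two form an amplifier, in the same way as nearby strong $\delta$-potentials produce more general point interactions in quantum mechanics \cite{CS}.

The free flow over a time $t$ is $V\mapsto V/(1-Vt)$. Just before the first contact, $V=-1/\sigma$. After it, the potential would follow $v/(1-v(t-t_k))$ in the absence of other inputs. A small pulse at time $\theta$ is carried to $t_k+\tau$ with the factor $(1-v(\theta-t_k))^2/(1-v\tau)^2$. So just before the second contact, $V=v/(1-v\tau)+\zeta$, where
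\[
\zeta=\sigma^2S_k+O(\sigma^4),\qquad
S_k=\sum_{t_k<\theta<t_k+\tau}x_{j(\theta)}\big(1-v(\theta-t_k)\big)^2 .
\]
Here $j(\theta)$ is the sender of the spike received at $\theta$. The second contact raises $V$ to $(1-\sigma)/\sigma+\zeta$. During the following time $\sigma$, the denominator of the flow falls only to $\sigma(1-\zeta)>0$, so the neuron does not fire. After the third contact,
\[
V=x_0+\frac{\zeta}{\sigma^2(1-\zeta)}=x_0+S_k+O(\sigma^2).
\]
The remaining pulses have size $O(\sigma^2)$. In the limit $\sigma=0$ the next spike is therefore at
\begin{equation}\label{eq:map}
t_{k+1}=t_k+\tau+\frac1{x_0+S_k}.
\end{equation}
Suppose that \eqref{eq:map} holds for the prescribed times. Then all remaining receptions occur strictly before $t_{k+1}$, at finite potential. The exact next spike time is thus an analytic function of the nearby times, the parameters and $\sigma$, up to and including $\sigma=0$.

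Put $\Delta_k=t_{k+1}-t_k-\tau>0$. At $v=\sigma=0$, the pattern is invariant if
\begin{equation}\label{eq:count}
x_0+(\mathcal N^{(l)}x)_k=1/\Delta_k\qquad(k=1,\dots,K_l)
\end{equation}
for every neuron. This system is solvable by the rank condition. At an invariant pattern with general $v$, the linearization of \eqref{eq:map} is
\begin{equation}\label{eq:lin}
\delta t_{k+1}=\delta t_k+2v\Delta_k^2\sum_{t_k<\theta<t_k+\tau}x_{j(\theta)}\big(1-v(\theta-t_k)\big)(\delta\theta-\delta t_k).
\end{equation}
Restoring the neuron index, define an $N\times N$ matrix by
\[
L_{lj}=2x_{lj}\sum_k\Delta_{l,k}^2\,\mathcal N^{(l)}_{kj}\quad(j\ne l),\qquad L_{ll}=-\sum_{j\ne l}L_{lj},
\]
with $L_{lj}=0$ for absent links. Give the label $N$ to the neuron that reaches all others. Let $L'$ be $L$ without its last row and column.

\emph{Step 2: for almost every pattern, some solution of \eqref{eq:count} makes all leading principal minors of $L'$ nonzero.} There are only countably many possible count matrices, so we fix them. For every choice of all $x_{lj}$, monotonicity gives a unique $x_{l0}$ for which the numbers $\Delta_{l,k}$ defined by \eqref{eq:count} are positive and sum to $T-K_l\tau$. By the implicit function theorem, it is analytic in $x$. This defines an analytic map $x\mapsto\Delta$ into a product of open simplices. The map is a surjective submersion, because the rank condition allows any change of the $1/\Delta_{l,k}$ to be produced by changing $x$ at fixed $x_{l0}$.

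The minors are now analytic functions of $x$ on a whole Euclidean space. If all $x_{lj}>0$, then $-L'$ has nonpositive off-diagonal entries and nonnegative row sums. By the path condition, from every row a chain of nonzero entries leads to a row with positive sum. Such a matrix is a nonsingular M-matrix, and all its principal minors are positive \cite{BP}. So the set of $x$ where some leading minor vanishes is closed and null. Under a surjective submersion, the preimage of a set of positive measure has positive measure. Hence only a null set of $\Delta$ has its whole fiber in this zero set, and the corresponding patterns form a null set.

\emph{Step 3: stabilization.} We use the Fisher--Fuller theorem \cite{FF,Bal}: if all leading principal minors of a real matrix are nonzero, multiplication by a suitable real diagonal matrix makes all its eigenvalues simple and positive. Apply it to $L'$, reverse the sign, and append a zero. We obtain $\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_{N-1},0)$ such that $\Gamma L$ has the eigenvalue $0$ and $N-1$ negative eigenvalues $\mu_i$. Set $v_l=\eta\Gamma_l$ with $\eta>0$ small. At $\sigma=0$ the invariance conditions are linear in $x$, with matrices $\mathcal N^{(l)}+O(\eta)$. So the solution from Step 2 continues analytically in $\eta$.

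Record the deviations of all spike times over enough consecutive periods to cover $T$ plus the largest delay. Advancing this record by one period defines a smooth return map near the pattern. At $\eta=\sigma=0$, its derivative copies the latest deviation of each neuron to all new spikes of that neuron. This matrix has the semisimple eigenvalue $1$ with multiplicity $N$, and all its other eigenvalues are $0$. The right eigenvectors for $1$ are the deviations that are constant for each neuron. The left eigenvectors read off the latest deviations.

Summing \eqref{eq:lin} over one period shows that the first-order perturbation on this eigenspace is $\eta\Gamma L$. By perturbation theory for semisimple eigenvalues \cite[Ch.~II]{Kato}, the eigenvalues for small $\eta$ are $1+\eta\mu_i+o(\eta)$, one eigenvalue $1+o(\eta)$, and further eigenvalues that tend to zero. Time translation always gives the eigenvalue $1$, which must therefore be the one of the form $1+o(\eta)$. Fix $\eta$ so small that all others lie strictly inside the unit circle.

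Finally let $\sigma>0$ be small. The invariance conditions have full rank in $x$, so the implicit function theorem provides nearby parameters that make the pattern exactly invariant. The derivative of the return map depends continuously on $\sigma$. Its eigenvalue $1$ remains simple, and all others remain inside the unit circle. Modulo time translation, the pattern is thus an exponentially attracting fixed point of the return map.
\end{proof}

The proof gives no lower bound on the rate of attraction or on the size of the basin.

\section{The design procedure in brief}

For a random pattern with $K_l\le d_l-T^\beta$, the proof of Theorem \ref{thm:main} amounts to the following steps for each neuron.

\begin{enumerate}
\item Choose $m$ as in Lemma \ref{lem:m}. Compute $G_0$ and $p$ from the neuron model, and set $\eps_{ll}=G_0$.
\item Select $K_l+\lfloor T^\beta\rfloor-1$ other inputs. Form $A$ from their reception times and compute $R$.
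\item Start from $w=u-RAu$, where $u=-m\nu/|\nu|^2$.
\item In each interval, integrate forward from the reset and backward from the next prescribed spike, both up to the arrival of the self-pulse. Let $G_k(w)$ be the backward value minus the forward value.
\item Replace $w$ by $w+R\,(G(w)-G_0\one)$ and return to step 4.
\end{enumerate}

This is the iteration $z\mapsto\Psi(z)$. With overwhelming probability, each pass reduces the error by a fixed power of $T$. No silence condition has to be checked.

\section{Conclusions}

\subsection{Summary}

For long random patterns with a dead time, spike-generating neurons with a short self-connection have a capacity of one spike per synapse. Up to a relative margin that tends to zero, realizability depends on the remaining network only through the in-degrees. With a fixed inhibitory bias the margin disappears, and the least number of links equals the number of spikes. For quadratic neurons at rheobase with three designed self-contacts, stable patterns reach the same asymptotic capacity on every connectivity in which one neuron reaches all others. In these settings, the count of equations proposed in \cite{MT06} decides whether the design problem can be solved.

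\subsection{Open questions}

Can the self-connection be dropped? We use it to mark exactly one sensitive moment in each interval, and we have no result without it. Our existence proofs also do not cover a fixed finite threshold, where the backward solution may cross the threshold and the silence conditions return.

What does robustness cost? The solutions of sections 3 and 4 rely on very precisely tuned couplings, and those of section 5 may be only weakly attracting. It remains open how the capacity depends on a prescribed tolerance to noise, and how many spikes per synapse can be stored stably when a single self-contact is available and only coupling strengths are designed.

\end{document}
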